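# The Complexity of Enumerating Maximally Frequent Ordered Tree Patterns with Height-Constrained Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Height-constrained ordered tag tree patterns describe ordered trees by tags, keywords, wildcards and variables with bounds on trunk length and height. Suzuki et al. (2019) enumerate the maximally frequent patterns by first storing all frequent ones. This takes $2^{\Omega(N\log N)}$ time and space on some inputs of size $N$. In this paper, first, we show that no algorithm runs in polynomial total time unless P = NP, even for two paths or for two trees of height two. Then, we give two algorithms. One handles every input in polynomial space and $2^{O(N)}$ time. The other applies when no edge label contains two keywords. If the input trees have $k$ internal vertices in total, it needs $f(k)N^{O(k)}$ preprocessing time and then has linear delay for fixed $k$. The exponent $O(k)$ is optimal under the Exponential Time Hypothesis. Finally, assuming P ≠ NP, we determine when polynomial delay is possible, for every bound on the number of trees and every class of tree shapes closed under deleting leaves.

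**Keywords:** ordered tree pattern, height-constrained variable, maximal frequency, polynomial delay, enumeration complexity

## 1. Introduction

A collection of XML documents or glycan structures usually shares far more patterns than one can inspect. It is therefore useful to report only the frequent patterns that cannot be made more specific. This paper asks when those patterns can be listed without going through all the others.

We work with the *height-constrained ordered tag tree patterns* of Suzuki, Miyahara, Shoudai, Uchida, Matsumoto and Kuboyama [15]. Their edges carry tags, keywords or wildcards. An $(i,j)$-variable stands for a part of a tree with trunk length at least $i$ and height at most $j$. The problem MFHCOTTP asks for the most specific patterns that match at least a fraction $\sigma$ of the given trees.

The main theorem of [15] (Theorem 2) says that the algorithm Gen-MFHCOTTP solves this problem. That algorithm stores all $F$ frequent patterns whose bounds do not exceed the height of the data, and then filters them. Its time is polynomial in $F$ and the input size $N$ (Theorem 3 of [15]). Its authors observe that the time is not polynomial in $N$ and the number $M$ of solutions, and they leave more efficient enumeration as future work.

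For example, consider one tree whose root carries $n$ leaves and a path of $n$ edges, with no tags or keywords and with all labels matched by the wildcard. There is one solution. However, each of the $n$ leaf edges can be replaced with a $(1,j)$-variable for any $j\le n$. Thus Gen-MFHCOTTP stores at least $n^n=2^{\Omega(N\log N)}$ patterns.

Call an instance *plain* if no edge label contains two distinct keywords. Instances without keywords are plain. Let $k$ be the total number of internal vertices of the input trees. Our results are as follows. In the lower bounds, the number of tags or keywords grows with the input.

First, unless P = NP, no algorithm runs in time polynomial in $N+M$. This holds for $\sigma=1$, without keywords, for two paths or for two trees of height two (Theorem 1).

Then, we strengthen the main theorem of [15] in two ways.

- Every instance can be solved in polynomial space and in time $N^{O(1)}\min\{F+1,2^{O(N)}\}$. The $F$ frequent patterns can be listed with polynomial delay and polynomial space (Theorem 3). The bound $2^{O(N)}$ is optimal up to the constant in the exponent.
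- Plain instances can be solved with $f(k)N^{O(k)}$ preprocessing time and, for fixed $k$, delay $O(N)$ (Theorem 4). Under the Exponential Time Hypothesis (ETH), even total time $f(k)(N+M)^{o(k)}$ is impossible (Theorem 2).

Finally, we combine these results into a classification (Theorem 5). Fix a class of shapes closed under deleting leaves and a bound, possibly infinite, on the number of trees. If P ≠ NP, plain instances admit polynomial delay exactly when there is one tree, the class is finite, or $k$ is bounded. With unrestricted keywords only the first two cases remain.

We turn to related work. Miyahara et al. [12] treat patterns without height constraints. Matching with height constraints is studied in [14] for ordered trees and in [11] for unordered trees. For patterns that are subtrees, Kimelfeld and Kolaitis [9] prove hardness for two trees, and Komoto, Kurita and Ono [10] prove it for arbitrarily many trees of height two. Those patterns have no variables and are ordered by a different relation.

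Closest to our work is that of Buzzega et al. [3]. They show that maximal common subsequences can be listed with polynomial delay for a fixed number of strings, but not in polynomial total time in general unless P = NP. Our result for two paths shows that the first statement has no analogue for height-constrained patterns. Two of our reductions adapt their idea of known solutions that each omit one Boolean variable. Day et al. [5] prove hardness of comparing sets of subsequences under prescribed gap constraints. Arimura and Uno [1] efficiently enumerate string patterns that are maximal with respect to their occurrence positions, which is a weaker condition.

Our first algorithm uses reverse search [2]. The second stores solutions as paths of acyclic graphs, as is done for two strings in [4], [6]. It combines a forward and a backward state in the manner of a bimachine [13].

Section 2 gives the definitions. Section 3 proves the lower bounds. Section 4 presents the algorithms, their correctness and the classification. Section 5 concludes the paper.

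## 2. Height-Constrained Ordered Tag Tree Patterns

We restate the model of [15]. Let $\Lambda$ be a set of nonempty words. A *tree* is rooted and ordered, has at least one edge, and has edge labels in $\Lambda$. A vertex with a child is *internal*. A *branch* at a vertex is an edge to one of its children together with everything below that child.

**Definition 1 (Wildcard, tag and keyword)** A *pattern label* $\alpha$ is the wildcard "?", a tag from a finite set $Tag$, or a keyword $/w/$ from a finite set $KW$. It *matches* a set $[\alpha]$ of words. For the wildcard this is a fixed set $\Lambda_?\subsetneq\Lambda$. A tag matches only itself, and $/w/$ matches the words with substring $w$. As in [15], no tag contains a keyword, and the words matched by tags and keywords form a proper subset of $\Lambda_?$. We assume that membership in $\Lambda_?$ is decidable in polynomial time. We write $\alpha\le\beta$ if $[\alpha]\supseteq[\beta]$, and $\alpha\le w$ for a word $w\in[\alpha]$.

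**Definition 2 (Pattern)** A *pattern* is a rooted ordered tree with at least one *link*. A link is an edge with a pattern label or an *$(i,j)$-variable*, where $1\le i\le j$. We call $i$ and $j$ the lower and upper *bounds*. Both bounds of an edge are 1. The *height* is the largest sum of upper bounds on a path from the root to a leaf. The *weight* is the sum of all upper bounds. A *chain vertex* is a vertex that is entered by a variable and whose only outgoing link is a variable. A pattern with no chain vertex is *chain-free*.

**Definition 3 (Substitution)** A *context* is a pattern or a tree with one marked leaf. Its *trunk length* is the sum of the lower bounds from the root to that leaf. A context is *admissible* for an $(i,j)$-variable if its trunk length is at least $i$ and its height is at most $j$. It is admissible for an edge labeled $\alpha$ if it is one edge with a label $\beta\ge\alpha$.

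To replace a link with a context, we identify the upper end of the link with the root and the lower end with the marked leaf. The branches at the root take the place of the link in the sibling order. We write $t\preceq s$, and say that $t$ is *below* $s$, if $s$ arises by replacing every link of $t$ with an admissible context, called its *piece*. If $s$ is a tree, then $t$ *matches* $s$, and the choice of pieces is a *match*.

Here a wildcard may be specialized to a keyword, and a keyword to a longer one, as in the maximality test and the proof of Theorem 2 in [15]. Substitution inside a context neither decreases its trunk length nor increases its height, so $\preceq$ is transitive. It never decreases the number of links, and it preserves that number only by specializing single links. Hence it is a partial order on patterns up to isomorphism. Matching is decidable in polynomial time [14], [15]. This also follows from Eq. (1) in Section 4.1.

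**Definition 4 (Maximally frequent pattern)** Let $\mathcal D$ be a nonempty finite set of trees and $0<\sigma\le1$. A pattern is *frequent* if it matches at least $\sigma|\mathcal D|$ trees of $\mathcal D$. It is *maximal* if it is $\preceq$-maximal among the frequent chain-free patterns.

**Example 1** Write a tree of height one as the sequence of its labels, and write $*$ for a $(1,1)$-variable. Let $Tag=\{a,b\}$, $KW=\emptyset$, $\mathcal D=\{ab,acb\}$ and $\sigma=1$. The maximal patterns are $a*$ and $*b$.

**All Maximally Frequent Height-Constrained Ordered Tag Tree Patterns (MFHCOTTP)**

**Input:** $\mathcal D$, $\sigma$, $Tag$ and $KW$.

**Problem:** Output every maximal pattern once.

Let $N$ be the number of symbols in the input and $M$ the number of maximal patterns. Let $E$, $k$ and $h$ be the total number of edges, the total number of internal vertices and the largest height in $\mathcal D$. *Polynomial total time* means time polynomial in $N+M$ [8]. *Polynomial delay* means time polynomial in $N$ before, between and after the outputs.

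Only finitely many frequent patterns lie above a given pattern. Thus every frequent chain-free pattern is below a maximal one.

An *elementary refinement* replaces one link $e$ with a chain-free admissible pattern context that has at most three links and differs from $e$. The next lemma is a form of the maximality test of [15].

**Lemma 1** A frequent chain-free pattern $t$ is maximal if and only if no elementary refinement of $t$ is frequent.

*Proof.* An elementary refinement is strictly above $t$. It is chain-free, since an end of $e$ can become a chain vertex only if it was one before. This proves necessity.

Conversely, let $t'\succ t$ be frequent and chain-free. Choose a link $e$ whose piece $s$ differs from $e$. Replacing only $e$ with $s$ gives a frequent pattern. If $s$ has more than three links, we collapse parts of $s$ into variables. Each new variable receives the trunk length and the height of its part as bounds.

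If $s$ is a path, it contains an edge, because it is chain-free. Keep this edge and collapse the nonempty parts above and below it.

Otherwise let $z$ be the highest vertex with at least two children. The first or the last branch at $z$ avoids the marked leaf. Collapse this branch, with any of its leaves marked. Collapse the remaining branches at $z$ together, and collapse the path above $z$ if there is one.

In both cases we get a chain-free context with two or three links and with the trunk length and height of $s$. It yields $s$ by substitution, so it gives a frequent elementary refinement. □

**Lemma 2** Let $t$ be maximal, and choose any one match for each tree of $\mathcal D$ that $t$ matches. For each $(i,j)$-variable, $i$ is the least trunk length and $j$ the largest height of its pieces. Consequently all bounds of $t$ are at most $h$, and its weight is at most $E$.

*Proof.* Tightening the bounds to these values preserves the chosen matches, so by maximality it changes nothing. Thus a link with upper bound $j$ has a piece with at least $j$ edges. Different pieces share no edge. □

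## 3. Hardness of Enumeration

Let $\varphi$ be a 3-CNF formula with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_r$, viewed as sets of literals. Our *symbols* are the $2n$ literals, two markers $\vdash$ and $\dashv$, and a filler $\circ$. We encode them as distinct bracketed binary numerals. All lower bounds assume that $\Lambda_?$ contains these words and their pairwise concatenations, and that such words may be chosen as tags or keywords. Unless stated otherwise, all symbols except $\circ$ are tags and $KW=\emptyset$. We always take $\sigma=1$.

An instance *encodes* $\varphi$ if it comes with a polynomial-time decidable set $G$ of patterns such that

- at most $N^c$ maximal patterns lie in $G$, where $c$ depends only on the construction, and
- $\varphi$ is satisfiable if and only if some maximal pattern lies outside $G$.

An enumeration algorithm then decides $\varphi$ by a standard argument (see [3]). Run it for the time it is guaranteed to need when $M\le N^c$. The formula is satisfiable exactly if the algorithm fails to stop or outputs a pattern outside $G$.

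### 3.1 Trees of Bounded Height

Fix $a\ge0$. An *$a$-spider* consists of a path of $a$ edges from the root to a *hub*, and at least two branches at the hub, each a path of one or two edges. It is an *$a$-broom* if all these branches have one edge. We label the initial path and the two-edge branches with $\circ$. We write a spider as the sequence of its branches, with $\#$ for a two-edge branch.

Let $\mathcal D$ consist of such spiders, at least one of them a broom. A maximal pattern that is a path has at most $a+1$ links, so by Lemma 2 there are polynomially many such patterns. Any other maximal pattern has exactly one branching vertex, which goes to the hub in every match. By maximality the part above it consists of $a$ wildcard edges. The links below it end in leaves. By Lemma 2 they are edges, $(1,1)$-variables $*$, or $(1,2)$-variables $\circledast$. We call a pattern of this form a *word pattern* and write it as the sequence of these links.

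For word patterns, $p\preceq w$ means that $w$ can be cut into nonempty factors, one for each letter of $p$. An edge receives one edge with an equal or more specific label. The letter $*$ receives any factor without $\#$ and $\circledast$, and $\circledast$ receives any factor.

In this subsection $G$ consists of all path patterns and polynomially many frequent word patterns. So a maximal word pattern that is below a member of $G$ belongs to $G$. Conversely, a frequent word pattern below no member of $G$ yields a maximal pattern outside $G$.

Each construction has a base sequence $Y$ and contains the broom $T_0=\circ Y\circ$, of length $L=|Y|+2$. We use the following notation.

- For a set $S$ of symbols, $Y-S$ results from deleting the symbols of $S$ from all labels and writing $\circ$ for an emptied label.
- $\widehat W$ results from $W$ by turning $\circ$ into "?" and every other label into the corresponding tag or keyword.
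- The *padded broom* with *segments* $W_1,\dots,W_s$ is $\circ^LW_1\circ^L\cdots W_s\circ^L$.
- A pattern *uses* a symbol if the symbol occurs in one of its tags or keywords.
- An *$S$-window* results from $?\,\widehat{Y-S}\,?$ by choosing positions $q\le q'$, writing $*$ at these positions, and writing "?" before $q$ and after $q'$.

**Lemma 3** Let $\mathcal D$ consist of $T_0$ and one or more padded brooms, each having $Y-S$ as a segment. Then all $S$-windows are frequent. Every frequent word pattern $p$ that uses no symbol of $S$ is below an $S$-window.

*Proof.* A window matches $T_0$ letter by letter. In a padded broom, its outer wildcards go to the outer padding, and the letters strictly between $q$ and $q'$ go to the segment $Y-S$.

The pattern $p$ has a variable, as it matches brooms of different lengths. It has at most $L$ letters. Hence the letters before its first variable and after its last variable lie on padding and are wildcards. Fix a match with $T_0$. Choose $q$ in the piece of the first variable and $q'$ in that of the last, with $q=q'$ if there is only one variable. The same cut shows that $p$ is below this window. □

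In the next two lemmas let
$$Y={\vdash}\,\circ\,x_1\,\bar x_1\,\circ\,x_2\,\bar x_2\,\circ\cdots\circ\,x_n\,\bar x_n\,\circ\,{\dashv},$$
with one symbol per edge. For $1<q<|Y|$ and $\xi\in\{*,\circledast\}$, let $J_q(\xi)$ be $\xi\widehat Y\xi$ with the $q$-th letter of $\widehat Y$ replaced with $\xi$.

**Lemma 4** Given a partition of the clauses into $g$ groups of at most $s$ clauses, one can encode $\varphi$ by at most $g+1$ $a$-brooms in time $8^s(n+r)^{O(1)}$.

*Proof.* Let $\mathcal S$ be the list $\{\dashv\},\{\vdash\},\{x_1,\bar x_1\},\dots,\{x_n,\bar x_n\}$. For each group $\Gamma$ we build a padded broom $T_\Gamma$. Its first segments are $Y-S$ for $S\in\mathcal S$, in this order. For each assignment to the variables of $\Gamma$ that satisfies $\Gamma$, it also has the segment $Y-U$, where $U$ is the set of literals made false. Let $\mathcal D$ consist of $T_0$ and these brooms.

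The word patterns of $G$ are the $S$-windows for $S\in\mathcal S$ and all $J_q(*)$. The latter match $T_\Gamma$ by starting in the first segment and ending in the second.

Let $p\notin G$ be maximal. By Lemma 3, $p$ uses both markers and a literal of every variable. Since $p$ matches $T_0$, exactly one letter precedes $\vdash$ and exactly one follows $\dashv$. Both are variables because of the padding. If a variable stood between the markers, we would have $p\preceq J_q(*)$ for any position $q$ of $Y$ in its piece.

So in each $T_\Gamma$ the part from $\vdash$ to $\dashv$ covers exactly one segment. This segment is not $Y-S$ with $S\in\mathcal S$, so it belongs to an assignment that satisfies $\Gamma$. For each variable, make one of its literals used by $p$ true. The resulting assignment extends the assignment of each of these segments, and hence satisfies $\varphi$.

Conversely, let $U$ be the set of false literals of a satisfying assignment. Then $*\,\widehat{Y-U}\,*$ is frequent. It is below no window in $G$, as it uses a symbol of every $S\in\mathcal S$. It is below no $J_q(*)$, as it has only edges between its markers. □

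**Lemma 5** One can encode $\varphi$ by two $a$-spiders in polynomial time.

*Proof.* Let $X$ result from $Y$ by exchanging $x_v$ and $\bar x_v$ for every $v$. Let $\mathcal S$ be the list $\{\dashv\},\{\vdash\},C_1,\dots,C_r$. Take $T_0$ and
$$T_1=\#\,(Y-\{\dashv\})\,\#\,(Y-\{\vdash\})\,\#\,(Y-C_1)\,\#\cdots\#\,(Y-C_r)\,\#\,X\,\#.$$
The word patterns of $G$ are $\circledast\,\widehat{Y-S}\,\circledast$ for $S\in\mathcal S$ and all $J_q(\circledast)$. They match both trees.

Let $p\notin G$ be maximal. It begins and ends with $\circledast$, because $T_1$ begins and ends with $\#$. Consider the cut given by a match with $T_0$. If $p$ used no symbol of some $S\in\mathcal S$, this cut would give $p\preceq\circledast\,\widehat{Y-S}\,\circledast$. So $p$ uses both markers and a literal of every clause. If $\circledast$ stood between the markers, the cut would give $p\preceq J_q(\circledast)$ for some $q$.

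Hence in $T_1$ all tags of $p$ lie between two consecutive letters $\#$, and the sequence there must be $X$. Complementary literals occur in opposite orders in $X$ and $Y$, so $p$ never uses both. Thus $\varphi$ is satisfiable.

Conversely, let $\ell_1,\dots,\ell_n$ be the true literals of a satisfying assignment. The pattern $\circledast\,{\vdash}*\ell_1*\cdots*\ell_n*{\dashv}\,\circledast$ is frequent. It uses a symbol of every $S\in\mathcal S$ and has no $\circledast$ between its markers. So it is below no member of $G$. □

**Lemma 6** With keywords and no tags, one can encode $\varphi$ by two $a$-brooms in polynomial time.

*Proof.* Let $y_v$ be the single label $x_v\bar x_v$ and $y'_v$ the single label $\bar x_vx_v$. The keywords are $/x_v/$, $/\bar x_v/$ and $/y_v/$ for all $v$. Now put $Y=y_1\cdots y_n$ and $X=y'_1\cdots y'_n$. Let $\mathcal S$ consist of the clauses and the sets $\{x_v,\bar x_v\}$. Take $T_0$ and the padded broom $T_1$ with segments $X$ and $Y-S$ for $S\in\mathcal S$. The word patterns of $G$ are the $S$-windows for $S\in\mathcal S$.

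By Lemma 3, a maximal pattern $p\notin G$ uses a literal of every $S\in\mathcal S$. Since it matches $T_0$, it has exactly $n$ keywords, one for each variable, and they are consecutive. In $T_1$ they cover one segment, which must be $X$. As $/y_v/$ does not match $y'_v$, each keyword is a single literal. These literals satisfy $\varphi$.

Conversely, the true literals $\ell_1,\dots,\ell_n$ of a satisfying assignment give the frequent pattern $*\,/\ell_1/\cdots/\ell_n/\,*$. It uses a literal of every $S\in\mathcal S$, so it is below no member of $G$. □

### 3.2 Two Paths

A pattern that matches a path is itself a path, and an $(i,j)$-variable then covers between $i$ and $j$ edges. The *slack* of a pattern is the sum of $j-i$ over its variables. We construct two paths for which every maximal pattern has constant slack if and only if $\varphi$ is unsatisfiable.

**Lemma 7** One can encode $\varphi$ by two paths in polynomial time.

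*Proof.* Put $\Delta=9(r+1)$, $H=6\Delta$, $o_i=\Delta+9i$ for $1\le i\le r$, and $o^*=5\Delta$. Both paths have $(n+3)H$ edges, numbered from 1. The base positions of the tags are
$$b({\vdash})=H,\quad b(x_v)=(v+1)H,\quad b(\bar x_v)=(v+1)H+1,\quad b({\dashv})=(n+2)H.$$
A tag $\tau$ at position $b(\tau)+o$ has *offset* $o$. *Track $o$* places every tag at offset $o$. The *strip* places $\dashv$ at every offset in $[o_1,o^*]$ that is divisible by 3.

The path $T_1$ contains track 0, each track $o_i$ without the literals of $C_i$, and the strip. The path $T_2$ contains

- tracks 0 and 6 without $\vdash$, and track 3 without $\dashv$;
- for each $i$, tracks $o_i$, $o_i+3$ and $o_i+6$ without the literals of $C_i$;
- track $o^*$ with $x_v$ and $\bar x_v$ exchanged for every $v$;
- the strip.

All other edges carry $\circ$. Let $\vdash_0$ and $\dashv_0$ be the markers on track 0 of $T_1$. We use three facts.

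- (F0) Every tag of $T_1$ except $\vdash_0$ occurs in $T_2$ at the same position.
- (F3) Every tag of $T_1$ that is not a $\dashv$ occurs in $T_2$ three positions later.
- (F6) Every tag of $T_1$ outside the strip, except $\vdash_0$, occurs in $T_2$ six positions later.

Let $G$ be the set of patterns with slack at most 12.

*Few maximal patterns lie in $G$.* A maximal pattern has no $(i,i)$-variable, since $i$ wildcard edges could replace it. So a maximal member of $G$ has at most 12 variables. It is determined by the intervals that they cover in $T_1$ and $T_2$. Indeed, Lemma 2 gives the bounds, and the remaining edges of the two paths are paired in order. Each pair gets its common tag if it has one, and "?" otherwise. There are $N^{O(1)}$ choices of intervals.

*The satisfiable case.* Let $\ell_1,\dots,\ell_n$ be the true literals of a satisfying assignment. Let $P$ have the tags $\vdash,\ell_1,\dots,\ell_n,\dashv$ and one variable in each of the $n+3$ gaps around them. Its bounds are the lengths of that gap when the tags lie on track 0 of $T_1$ and on track $o^*$ of $T_2$, the smaller length first. Then $P$ is frequent. In any match of $P$, the offsets of consecutive tags differ by at most 2.

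Let $p\succeq P$ be maximal and suppose $p\in G$. Matches of $p$ with $T_1$ and $T_2$ induce matches of $P$ in which the two positions of each tag differ by at most 12. In $T_1$ all offsets are divisible by 3, so the tags of $P$ have one common offset. It is not $o_i$, because $P$ uses a literal of $C_i$. So it is 0.

In $T_2$ the offsets are therefore at most $12<o_1$. They lie in $\{0,3,6\}$ and are again all equal. None of these three tracks has both markers, a contradiction. Hence $p\notin G$.

*The unsatisfiable case.* Let $p$ be maximal. Fix matches that put its tags at positions $f_1<\dots<f_q$ in $T_1$ and $g_1<\dots<g_q$ in $T_2$. Put $\delta_l=g_l-f_l$ and $\delta_0=\delta_{q+1}=0$. An integer sequence $\eta$ with $\eta_0=\eta_{q+1}=0$ *follows* $\delta$ if every $\eta_{l+1}-\eta_l$ lies between 0 and $\delta_{l+1}-\delta_l$, inclusive.

Suppose $\eta$ follows $\delta$. Let $a_e$ and $b_e$ be the lengths of the two pieces of a link $e$. Over the gap between tags $l$ and $l+1$, the sum of $b_e-a_e$ is $\delta_{l+1}-\delta_l$. So we can choose integers $c_e$ between $a_e$ and $b_e$ such that the differences $c_e-a_e$ in this gap have no opposite signs and sum to $\eta_{l+1}-\eta_l$. These lengths respect all bounds, preserve the total length, and put tag $l$ at $f_l+\eta_l$. Lemma 2 gives two consequences.

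- (A) If $T_2$ has the correct tags at the positions $f_l+\eta_l$, the slack of $p$ is $\sum_l|\eta_{l+1}-\eta_l|$.
- (B) If both paths have the correct tags there, the slack of $p$ is 0.

If the match with $T_1$ puts no tag on $\vdash_0$, apply (A) and (F0) with $\eta=0$. So assume that tag 1 lies on $\vdash_0$. Then $\delta_1\ge3$. Let $z$ be the index of the first $\dashv$ in $p$, or $q+1$ if there is none.

For $1\le l<z$, we have $\delta_l>3\Delta$ if $g_l$ is on track $o^*$. Otherwise $\delta_l<2\Delta$, and $\delta_l$ is divisible by 3. For $l\ge z$ it is always divisible by 3. In particular, no $\delta_l$ equals 1 or 2. Call the differences $\delta_{l+1}-\delta_l$ with $1\le l<z$ the *steps*.

**Case 1:** The step from $l$ to $l+1$ is at most $-3$, for some $l$. Take $\eta=3$ on $1,\dots,l$ and $\eta=0$ afterwards. By (F3), (F0) and (A), the slack is 6.

From now on all steps are at least $-2$. Then $\delta_1,\dots,\delta_z\ge3$, and so $z\le q$. In each remaining case we choose $\eta_1,\dots,\eta_z$, with $\eta_z$ a multiple of 3 in $[0,\delta_z]$, and continue by
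$$\eta_l=\max\{0,\min\{\eta_{l-1},\delta_l\}\}\qquad(z<l\le q+1).$$
These values are multiples of 3, and each is 0 or at most $\delta_l$. If $\eta_l<\eta_{l-1}$, then $\delta_l\le\eta_l<\eta_{l-1}\le\delta_{l-1}$. So the continuation follows $\delta$. For $z<l\le q$, the position $f_l$ is in the strip. If $\eta_l>0$, then $f_l<f_l+\eta_l\le g_l$, so $f_l+\eta_l$ is in the strip too. Thus both paths have the correct tags for $l>z$.

**Case 2:** $f_z$ is in the strip. Take $\eta=3$ on $1,\dots,z$. Since $f_z+3\le g_z$, the position $f_z+3$ is in the strip. By (F3) and (A), the slack is 6.

From now on tag $z$ lies on $\dashv_0$. Then $\delta_z\ge6$, because track 3 has no $\dashv$.

**Case 3:** The step from $l$ to $l+1$ is at least 3, for some $l$. Take $\eta=3$ on $1,\dots,l$ and $\eta=6$ on $l+1,\dots,z$. By (F3), (F6) and (A), the slack is 12.

**Case 4:** All steps lie in $[-2,2]$. Then either all or none of $g_1,\dots,g_{z-1}$ are on track $o^*$.

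Suppose none are. Then $\delta_1,\dots,\delta_z$ are multiples of 3, hence equal. Their value is at least 6 and is the offset of a $\vdash$ in $T_2$. So it is $o_i+\kappa$ for some $i$ and some $\kappa\in\{0,3,6\}$. If $f_l$ with $l<z$ were off track 0, we would have $\delta_l<\Delta$. So $f_1,\dots,f_z$ are on track 0, and $g_1,\dots,g_z$ are on track $o_i+\kappa$. Thus $p$ uses no literal of $C_i$.

Suppose all are. Then $\delta_1=o^*$, and leaving track 0 in $T_1$ would cause a step of at most $2-o_1$. So $f_1,\dots,f_z$ are on track 0, and $\delta_z\ge o^*-3$. Tracks 0 and $o^*$ order complementary literals oppositely, so $p$ never uses both. Since $\varphi$ is unsatisfiable, $p$ uses no literal of some clause $C_i$.

In either situation $o_i\le\min\{\delta_1,\delta_z\}$. Take $\eta=o_i$ on $1,\dots,z$. Track $o_i$ supplies the correct tags in both paths, so the slack is 0 by (B).

Thus $p\in G$ in every case. □

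**Theorem 1** Fix $a\ge0$. Unless P = NP, MFHCOTTP cannot be solved in polynomial total time, even if $\sigma=1$ and one of the following holds.

1. $KW=\emptyset$, and $\mathcal D$ consists of two paths.
2. $KW=\emptyset$, and $\mathcal D$ consists of two $a$-spiders.
3. $KW=\emptyset$, and $\mathcal D$ consists of any number of $a$-brooms.
4. $Tag=\emptyset$, and $\mathcal D$ consists of two $a$-brooms.

*Proof.* Use Lemma 7, Lemma 5, Lemma 4 with one clause per group, and Lemma 6, respectively. □

For $a=0$, spiders have height at most two and brooms have height one.

**Theorem 2** Under ETH, there is no function $f$ for which MFHCOTTP can be solved in time $f(k)(N+M)^{o(k)}$. This holds even if $\sigma=1$, $KW=\emptyset$ and all trees have height one.

*Proof.* By the sparsification lemma [7], ETH implies that for some $\varepsilon>0$, 3-SAT with $r$ clauses cannot be solved in time $O(2^{\varepsilon r})$. Apply Lemma 4 with $a=0$, a constant $g$, and $s=\lceil r/g\rceil$. Then $k\le g+1$ and $N\le8^{r/g}r^{O(1)}$. The exponent $c$ of the encoding does not depend on $g$. The assumed algorithm decides $\varphi$ in time $O(N^{o(g)})$, which is $O(2^{\varepsilon r})$ for a sufficiently large constant $g$. □

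## 4. Enumeration of Maximally Frequent Patterns

### 4.1 Enumeration Algorithms

**Arbitrary instances.** Let $\Pi_W$ be the set of frequent chain-free patterns with all bounds at most $h$ and weight at most $W$. Gen-MFHCOTTP stores $\Pi_\infty$, whose size is $F$. By Lemma 2 it is enough to search $\Pi_E$.

We define the *parent* of a chain-free pattern $t$ with at least two links. Let $u$ be the first internal vertex in preorder whose children are all leaves. If $u$ has at least two children, let $s$ consist of its last two outgoing links. Otherwise let $s$ consist of the two links at $u$. If $s$ contains all links below its top vertex, and a variable enters that vertex, add this variable to $s$. The parent results from replacing $s$ with a $(1,\min\{h,\mathrm{height}(s)\})$-variable that ends in a leaf.

**Algorithm 1** SEARCH-MF

**Input:** An instance of MFHCOTTP. **Output:** All maximal patterns.

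```
for each pattern t in Π_E with one link do VISIT(t)

procedure VISIT(t)
  if no elementary refinement of t is frequent then output t
  for each distinct t' obtained by replacing one variable of t that ends
      in a leaf with any pattern of two or three links and bounds ≤ h do
    if t' is in Π_E and the parent of t' is t then VISIT(t')
```

**Plain instances.** The second algorithm describes a pattern by the sequences of links that leave its internal vertices. We attach enough information to each vertex that these sequences can be chosen independently.

Let $I$ be the set of internal vertices and $Z$ the set of leaves of all trees in $\mathcal D$. For an internal vertex $u$ of a pattern, let $O_u\subseteq I$ be the set of vertices whose subtrees are matched by the subpattern at $u$. For a leaf $u$, put $O_u=Z$.

A *letter* is a pair $(\lambda,O)$. Here $\lambda$ is a pattern label or a pair of bounds at most $h$, and either $O=Z$ or $O\subseteq I$. In the second case the letter is *internal*. The *row* $w_u$ of $u$ has one letter $(\lambda,O_v)$ for each link $\lambda$ from $u$ to a child $v$, in order.

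A *position* is a pair $(x,p)$ with $x\in I$ and $0\le p\le d(x)$, where $d(x)$ is the number of children of $x$. The letter $(\lambda,O)$ *leads* from $(x,p)$ to $(x,p')$, where $p<p'$, if the following holds. The branches $p+1,\dots,p'$ at $x$ contain a vertex $y\in O$, $y\ne x$, such that marking $y$ and deleting everything below it gives a context admissible for $\lambda$. Sequences of letters act by composing these relations.

For sets $A,B$ of positions, let $\mathrm{ev}(A,w,B)$ be the set of $x\in I$ such that $w$ leads from some $(x,p)\in A$ to some $(x,p')\in B$. Put $A_0=\{(x,0):x\in I\}$, $B_0=\{(x,d(x)):x\in I\}$ and $\mathrm{ev}(w)=\mathrm{ev}(A_0,w,B_0)$. Definition 3 gives
$$O_u=\mathrm{ev}(w_u).\tag{1}$$

Next we define families $\mathcal F_u$ of subsets of $I$. At the root, $\mathcal F_u$ consists of the sets that contain at least $\sigma|\mathcal D|$ roots of trees in $\mathcal D$. For an internal child $v$ of $u$, let $w_u[v\leftarrow O]$ be $w_u$ with $O$ in place of $O_v$ in the letter of $v$. Put
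$$\mathcal F_v=\{O\subseteq I:\mathrm{ev}(w_u[v\leftarrow O])\in\mathcal F_u\}.\tag{2}$$

A *frame* is an ordered rooted tree with between 1 and $k$ vertices. Each vertex $u$ carries a family $\mathcal F_u\subseteq2^I$, a nonempty set $O_u\in\mathcal F_u$, and a flag. The root is unflagged and carries the root family defined above. The internal vertices of a frequent pattern will form a frame, with flags on those entered by variables.

Consider a context allowed in an elementary refinement of a link $\lambda$. Give its marked leaf the set $O$ and its other leaves the set $Z$, and evaluate upwards by Eq. (1). We call the resulting row of its root a *refinement* of the letter $(\lambda,O)$.

Let $u$ be a frame vertex with children $v_1,\dots,v_\rho$. A sequence $w$ of letters is a *valid row* for $u$ if the following hold.

- (V1) $\mathrm{ev}(w)=O_u$.
- (V2) $w$ has exactly $\rho$ internal letters. The $l$-th has the set $O_{v_l}$ and is a variable exactly if $v_l$ is flagged. Eq. (2) holds for $v_l$ and this letter, with $w_u=w$.
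- (V3) Replacing one letter with a refinement never gives a sequence $w'$ with $\mathrm{ev}(w')\in\mathcal F_u$.
- (V4) If $u$ is flagged, $w$ is not a single variable.

A *block* is a possibly empty sequence of letters $(\alpha,Z)$ with $\alpha$ a pattern label. All other letters are *separators*. Every row has a unique factorization $\beta_0a_1\beta_1\cdots a_q\beta_q$ into blocks and separators.

In a plain instance, the pattern labels that match a given edge form a chain. So edges that have a common matching label have a unique most specific one. Choose a length $\ell\ge0$ and between 1 and $k$ positions, each followed by $\ell$ leaf children. Form the block whose $i$-th label is the most specific one matching the $i$-th edge after every chosen position, if all these labels exist. Let $\mathcal B$ be the set of blocks obtained in this way.

For each $x\in I$, cut the list $(x,0),\dots,(x,d(x))$ between $(x,p-1)$ and $(x,p)$ whenever child $p$ is internal. This gives at most $2k$ *runs* in total. A set of positions is *simple* if it meets each run in a possibly empty interval.

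For a frame vertex $u$ we build a directed graph $K_u$. Its nodes are the tuples $(A,\beta,B,l)$ with $A,B$ simple, $\beta\in\mathcal B$ and $0\le l\le\rho$ that satisfy two conditions.

- $\mathrm{ev}(A,\beta,B)=O_u$.
- $\mathrm{ev}(A,\gamma,B)\notin\mathcal F_u$ whenever $\gamma$ arises from $\beta$ by refining one letter.

A separator $a=(\lambda,O)$ labels an arc from $(A,\beta,B,l)$ to $(A',\beta',B',l')$ if all the following hold.

1. $A'$ is the image of $A$ under $\beta a$, and $B$ is the preimage of $B'$ under $a\beta'$.
2. If $a$ is not internal, then $l'=l$. Otherwise $l'=l+1$, the letter $a$ agrees with the set and the flag of $v_{l'}$, and $\mathcal F_{v_{l'}}=\{O'\subseteq I:\mathrm{ev}(A,\beta(\lambda,O')\beta',B')\in\mathcal F_u\}$.
3. $\mathrm{ev}(A,\beta\gamma\beta',B')\notin\mathcal F_u$ for every refinement $\gamma$ of $a$.
4. It is not the case that $u$ is flagged, $a$ is a variable, $A=A_0$, $B'=B_0$, and both blocks are empty.

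A path is *complete* if it starts at a node with $A=A_0$ and $l=0$ and ends at a node with $B=B_0$ and $l=\rho$. It may consist of one node. It *spells* the concatenation of its blocks and separators.

**Algorithm 2** FRAME-MF

**Input:** A plain instance of MFHCOTTP. **Output:** All maximal patterns.

```
/* Preprocessing */
for each frame do
  for each vertex u of the frame do
    build K_u and delete the nodes that lie on no complete path
  if some K_u is empty then discard the frame
/* Enumeration */
for each remaining frame do
  for each choice of one complete path in every K_u do
    output the pattern whose rows are spelled by these paths
```

### 4.2 Correctness of Enumeration Algorithms

**Theorem 3** On every instance, SEARCH-MF outputs each maximal pattern once, using polynomial space and time $N^{O(1)}\min\{F+1,2^{O(N)}\}$. Moreover, $\Pi_\infty$ can be listed with polynomial delay and polynomial space.

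*Proof.* We first show that $\Pi_W$ is closed under taking parents. In a match, the pieces of the links of $s$ form consecutive whole branches of height at most $\min\{h,\mathrm{height}(s)\}$. So the parent is frequent. Its weight does not increase, since the height of $s$ is at most its weight.

Only the upper end of the new variable could become a chain vertex. If no variable was added to $s$, the test for adding one excludes this. If one was added, the upper end has the same kinds of incident links as before. So the parent is chain-free.

The parent has fewer links, and a frequent pattern has at most $E$ links. Hence the parent relation makes $\Pi_W$ a forest of depth at most $E$, with polynomially many roots. Every child of $t$ is among the polynomially many candidates tried by VISIT. The traversal therefore visits each member of $\Pi_W$ once, with polynomial delay and space. Taking $W=\infty$ proves the last claim. For $W=E$, Lemmas 1 and 2 show that the output is correct.

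It remains to show that $|\Pi_E|\le2^{O(N)}$. There are $2^{O(E)}$ shapes with at most $E$ links, including the choice of which links are variables. The upper bounds are positive and sum to at most $E$, so there are at most $2^E$ choices. Given them, the number of choices of lower bounds is their product, which is at most $2^E$.

In a match, the edges of the pattern go to one of at most $2^E$ sets of edges, preserving preorder. A word $w$ is matched by at most $|w|^2+2\le3^{|w|}$ pattern labels. This leaves at most $2^E3^N$ labelings. □

The worst-case bound cannot be lowered to $2^{o(N)}$. Take two trees whose roots have $n$ children. Give each child two leaves in the first tree and three in the second. Label all edges $\circ$, use no tags or keywords, and let $\sigma=1$. Below each of $n$ wildcard edges, choose either $?*$ or $*?$. These $2^n$ patterns are maximal: the first tree allows no more links, and the second allows no $*$ to become an edge.

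**Lemma 8** Maximal patterns correspond bijectively to frames together with one valid row for each frame vertex.

*Proof.* By Eqs. (1) and (2) and induction from the root, the families of any pattern have the following property. If the subpattern at an internal vertex $u$ is replaced with one that matches exactly at the vertices of $O\subseteq I$, the result is frequent if and only if $O\in\mathcal F_u$.

An elementary refinement of a link leaving $u$ changes $w_u$ by refining one letter. So, by Lemma 1, a frequent chain-free pattern with bounds at most $h$ is maximal exactly if (V3) holds at every internal vertex.

Let $t$ be maximal. A match maps its internal vertices injectively into $I$. Hence there are at most $k$ of them, and every $O_u$ is nonempty. The property above gives $O_u\in\mathcal F_u$. So $t$ determines a frame. Its bounds are at most $h$ by Lemma 2, and its rows satisfy (V1)–(V4).

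Conversely, assemble a pattern from a frame and valid rows, attaching the frame children to the internal letters in order. By (V1), (V2) and induction from the leaves, its sets $O_u$ are those of the frame. By (V2) and induction from the root, so are its families and flags. It is frequent because $O_u\in\mathcal F_u$ at the root. It is chain-free by (V4) and maximal by (V3). The two constructions are mutually inverse. □

**Lemma 9** For a plain instance, $K_u$ is acyclic. Its complete paths spell exactly the valid rows for $u$, each once.

*Proof.* At every node $A$ is nonempty, since $O_u\ne\emptyset$. The least index $p$ occurring in $A$ increases along each arc. So $K_u$ is acyclic, and its paths have at most $E$ arcs.

Consider a complete path that spells $w$. By condition 1, at each node $A$ is the image of $A_0$ under the part of $w$ before the block. Likewise $B$ is the preimage of $B_0$ under the part after it. The number $l$ counts the earlier internal letters. Hence $w$ determines the path.

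It also follows that each evaluation at a node or an arc equals the evaluation of all of $w$ with the corresponding local change. The conditions along the path therefore express (V1)–(V3). Condition 4 expresses (V4), because only the empty prefix has image $A_0$ and only the empty suffix has preimage $B_0$.

Conversely, let $w$ be valid. It suffices to show that the sets $A,B$ defined by $w$ are simple and that its blocks lie in $\mathcal B$.

The set $A_0$ is simple. Every other $A$ is an image under a separator. If this separator is an edge, it is internal, and it can lead only to first positions of runs. If it is a variable, appending a one-edge branch to an admissible context keeps the context admissible. So the image meets every run in a final segment. In both cases $A$ is simple. The argument for $B$ is symmetric.

For each $x\in O_u$, fix positions witnessing $x\in\mathrm{ev}(w)$. A block of $w$ then covers consecutive leaf edges at each such $x$. Suppose one of its labels is not the most specific label matching the edges it covers. Refine it to that label. All witnesses survive and no new vertex is matched, so the evaluation remains $O_u\in\mathcal F_u$. This contradicts (V3). Since $1\le|O_u|\le k$, the block lies in $\mathcal B$. □

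**Theorem 4** On plain instances, FRAME-MF outputs each maximal pattern once. Its preprocessing takes $f(k)N^{O(k)}$ time and space for a computable function $f$, and $M$ can be computed within the same bound. For fixed $k$, the subsequent delay is $O(N)$ on a random access machine, with labels output by their indices.

*Proof.* Correctness follows from Lemmas 8 and 9.

The number of frames, and the time to generate them, are bounded by a computable function of $k$. There are $N^{O(k)}$ simple sets and $N^{O(k)}$ blocks in $\mathcal B$. There are $2^kN^{O(1)}$ letters, each with polynomially many refinements. Each node or arc condition can be tested in time $2^{O(k)}N^{O(1)}$. This gives the preprocessing bound.

To obtain $M$, count the complete paths in each acyclic graph, multiply over the vertices of a frame, and add over the frames.

After the deletions, depth-first enumeration of the complete paths meets no dead end. It has delay $O(N)$, since paths have at most $E$ arcs and rows have at most $E$ letters. Nesting at most $k$ such enumerations gives delay $O(N)$ for fixed $k$. □

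### 4.3 Classification of the Tractable Cases

**Lemma 10** Instances with one tree $T$ can be solved with polynomial delay.

*Proof.* For each edge of $T$, choose a $\le$-maximal pattern label that matches it. If no label matches it, use a $(1,1)$-variable. Then remove each chain vertex by merging its two variables and adding their bounds. The resulting patterns match $T$ and are chain-free. They are pairwise incomparable, because they have the same shape and differ in maximal labels. They can be listed with polynomial delay, since the choices are independent.

Let a chain-free pattern $p$ match $T$. No vertex of $p$ goes to a removed vertex, since it would then be a chain vertex. So every merge takes place inside one piece, and it preserves the trunk length and height of that piece. Choosing maximal labels above the edge labels of $p$ gives a listed pattern above $p$. □

The *shape* of a tree is the tree without its labels.

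**Theorem 5** Assume P ≠ NP and the assumption on labels made in Section 3. Let $\mathcal C$ be a class of shapes closed under deleting a leaf, as long as an edge remains. Let $m\in\{1,2,\dots,\infty\}$. Restrict MFHCOTTP to at most $m$ trees with shapes in $\mathcal C$.

1. The plain instances can be solved with polynomial delay if $m=1$, or $\mathcal C$ is finite, or $m<\infty$ and the shapes in $\mathcal C$ have boundedly many internal vertices. Otherwise they cannot be solved in polynomial total time.
2. The instances with unrestricted keywords can be solved with polynomial delay if $m=1$ or $\mathcal C$ is finite. Otherwise they cannot be solved in polynomial total time.

*Proof.* Lemma 10 covers $m=1$. If $\mathcal C$ is finite, then $h$ and the number of links of a frequent pattern are bounded. So $F\le N^{O(1)}$, and Theorem 3 gives polynomial time. In the remaining positive case $k$ is bounded, and Theorem 4 applies.

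Now let $m\ge2$ and let $\mathcal C$ be infinite. If its height is unbounded, deleting leaves yields all paths. Theorem 1(1) then applies.

Suppose the height is bounded. Then at some depth $a$ the number of children is unbounded, so $\mathcal C$ contains all $a$-brooms. Theorem 1(4) proves the second statement, and Theorem 1(3) proves the first for $m=\infty$.

Finally, suppose also that the number of internal vertices is unbounded. Then at some depth $a'$ the number of internal children of a vertex is unbounded. Deleting leaves yields all $a'$-spiders, and Theorem 1(2) applies. □

## 5. Conclusions

We have studied how far the enumeration theorem of Suzuki et al. [15] can be strengthened. First, we have shown that polynomial total time is impossible unless P = NP, already for two paths. Then, we have given a polynomial-space, single-exponential algorithm for all instances. We have also given a polynomial-delay algorithm for plain instances with a bounded number $k$ of internal vertices, whose exponent $O(k)$ is optimal under ETH. Finally, assuming P ≠ NP, we have classified the restrictions given by a number of trees and a class of shapes closed under deleting leaves.

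Our results are theoretical, and we have not implemented the algorithms. The factor $f(k)$ in Theorem 4 is doubly exponential, and reducing it is a natural next step. The lower bounds use unboundedly many tags or keywords, so the classification for fixed $Tag$ and $KW$ remains open.

## References

[1] Arimura, H. and Uno, T.: Mining Maximal Flexible Patterns in a Sequence, *New Frontiers in Artificial Intelligence*, Springer (2008).

[2] Avis, D. and Fukuda, K.: Reverse search for enumeration, *Discrete Applied Mathematics*, Vol.65, pp.21–46 (1996).

[3] Buzzega, G., Conte, A., Kobayashi, Y., Kurita, K. and Punzi, G.: The Complexity of Maximal Common Subsequence Enumeration, *Proc. ACM Manag. Data*, Vol.3, No.2, Article 115 (2025).

[4] Conte, A., Grossi, R., Punzi, G. and Uno, T.: A Compact DAG for Storing and Searching Maximal Common Subsequences, arXiv:2307.13695 (2023).

[5] Day, J.D., Kosche, M., Manea, F. and Schmid, M.L.: Subsequences With Gap Constraints: Complexity Bounds for Matching and Analysis Problems, arXiv:2206.13896 (2022).

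[6] Hirota, M. and Sakai, Y.: Efficient algorithms for enumerating maximal common subsequences of two strings, arXiv:2307.10552 (2023).

[7] Impagliazzo, R., Paturi, R. and Zane, F.: Which problems have strongly exponential complexity?, *J. Comput. Syst. Sci.*, Vol.63, No.4, pp.512–530 (2001).

[8] Johnson, D., Yannakakis, M. and Papadimitriou, C.: On generating all maximal independent sets, *Information Processing Letters*, Vol.27, pp.119–123 (1988).

[9] Kimelfeld, B. and Kolaitis, P.G.: The Complexity of Mining Maximal Frequent Subgraphs, *ACM Trans. Database Syst.*, Vol.39, No.4 (2014).

[10] Komoto, K., Kurita, K. and Ono, H.: The Complexity of Maximal and Closed Frequent Tree Mining on Bounded Height Trees, arXiv:2602.03436 (2026).

[11] Matsushita, S., Shoudai, T. and Suzuki, Y.: Efficient Pattern Matching in Unordered Term Tree Patterns with Height Constraints, arXiv:2607.01704 (2026).

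[12] Miyahara, T., Suzuki, Y., Shoudai, T., Uchida, T. and Kuboyama, T.: Enumeration of Maximally Frequent Ordered Tree Patterns with Wildcards for Edge Labels, *IPSJ Trans. Math. Model. Appl.*, Vol.10, No.2, pp.59–69 (2017).

[13] Schützenberger, M.P.: A remark on finite transducers, *Information and Control*, Vol.4, pp.185–196 (1961).

[14] Shoudai, T., Aikoh, K., Suzuki, Y., Matsumoto, S., Miyahara, T. and Uchida, T.: Polynomial Time Inductive Inference of Languages of Ordered Term Tree Patterns with Height-Constrained Variables from Positive Data, *IEICE Trans. Fund.*, Vol.E100-A, No.3, pp.785–802 (2017).

[15] Suzuki, Y., Miyahara, T., Shoudai, T., Uchida, T., Matsumoto, S. and Kuboyama, T.: Enumeration of Maximally Frequent Ordered Tree Patterns with Height-constrained Variables for Trees, *IPSJ Trans. Math. Model. Appl.*, Vol.12, No.3, pp.78–88 (2019).
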